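# Four Ninths: A Sharp Universal Lower Bound on Cruising in Curbside Parking Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dowling, Fiez, Ratliff and Zhang model curbside parking as a network of queues in which rejected drivers keep searching, and estimate congestion by treating each block as an Erlang loss queue. With $k$ spaces per block and load $\bar u\to1$, the least congestion their estimate allows is about $1/(k(1-\bar u))$ rejections per driver. We determine the optimal universal constant in the true trade-off. Every stable network with Poisson demand, search routes drawn independently of the network's state, general parking times and at most $k$ spaces per block has at least
$$\frac{4}{9k(1-\bar u)}-\frac12$$
rejections per driver. If all occupancies are equal, $4/9$ improves to $1/2$. Neither constant can be increased: both are approached, as $\bar u\to1$, by networks of single-space blocks. The example for $4/9$ is a one-way street on which drivers circle each block a prescribed number of times, and fixed parking times make the vacancies synchronize. With exponential parking times, the Erlang estimate cannot be beaten at any block.

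## 1. INTRODUCTION

Cities can measure how full their curbs are much more easily than how many drivers are turned away. Dowling, Fiez, Ratliff and Zhang [1] infer the second quantity from the first. For each block they find the Poisson arrival rate that would produce the observed occupancy, and take the resulting overflow as the congestion. They describe this rate as the minimum needed for that occupancy, and they maximize occupancy subject to caps on the overflow.

Their network allows general parking times, and the traffic reaching a block is not Poisson. A network might therefore deliver drivers at better moments than a Poisson stream does. This raises the question we study: *over all street layouts, search routes and parking time distributions, how little congestion is compatible with a given occupancy?*

Our contributions are:

1. *Lower bound*: we prove one inequality for each set of blocks in any stable network with Poisson demand and state-independent routes (Theorem 1). These inequalities imply the $4/9$ and $1/2$ bounds (Theorem 5).
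2. *Construction*: for nearly full single-space blocks, we show that both constants are optimal. The constant $1/2$ is approached with memoryless routing (Theorem 3). With drivers who count laps, $N$ blocks of nearly equal throughput come within $1/N$ of every vertex of the region defined by Theorem 1 (Theorem 4).
3. *Validity of the estimate*: with exponential parking times, the estimate of [1] is a lower bound at every block (Theorem 2). With general parking times, it can exceed the total congestion by an arbitrarily large factor.

Section 2 gives motivation and related work, and Section 3 defines the model. Section 4 presents the bounds and constructions. Section 5 applies them to the optimization problem, and Section 6 concludes. Longer proofs are in the Appendix.

## 2. Motivation

### 2.1 Fixed Parking Times

The companion study [2] reports that drivers in Seattle typically pay for the full time allowed, so fixed parking times are a natural case. Its simulations on a small regular network found almost the same rejection rates for fixed and exponential times. Erlang's formula also depends only on the mean parking time. Both facts suggest that the distribution is unimportant. We show that it decides whether the estimate is guaranteed to be conservative.

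### 2.2 Related Work

Arnott and Williams [3] simulate cruising on a circle and find longer searches than an independence approximation predicts. Dutta, Charlottin and Nicolas [4] derive mean-field search times on general street networks. In teletraffic it is well known that treating overflow as Poisson tends to underestimate blocking; see [5]. Theorem 2 proves a statement of this kind for networks with arbitrary routes and travel times. We know of no earlier sharp bound over all networks.

The analogous question for hash tables without deletions has been studied extensively. Yao [6] proved that uniform probing is optimal for the amortized cost of greedy insertion, and Farach-Colton, Krapivin and Kuszmaul [7] showed that it is not optimal for the worst-case cost. Our setting is a steady state with departures, in which the timing of the probes matters.

Several ideas come from other areas. Describing performance by a region of achievable vectors follows Coffman and Mitrani [8], and our inequalities have the form of Queyranne's scheduling inequalities [9]. A block that drivers circle at fixed intervals is a cyclic-waiting queue in the sense of Lakatos [10]. When the lap time equals the parking time, it resembles the continuous polling system of Kroese and Schmidt [11]. The main new step in our construction is to prove that a sequence of such blocks synchronizes in steady state.

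## 3. Queueing Model

### 3.1 Model Setup

Block $i\in\{1,\dots,N\}$ has $k_i$ spaces and i.i.d. parking times with finite mean $1/\mu_i>0$. Drivers enter as a Poisson process of rate $\Lambda$. Each independently draws, from a common law, a *route*
$$(i_1,t_1),(i_2,t_2),\dots,\qquad 0=t_1<t_2<\cdots,\quad t_l\to\infty .$$
A driver entering at time $t$ visits block $i_l$ at time $t+t_l$, until a visit finds a free space. The driver then parks, and later leaves the network.

This covers any street graph and travel times, and any strategy that uses only the driver's own history of rejections. Routing is *memoryless* if the law of the next block and travel time depends only on the current block.

The network is *stable* if, started empty, it empties again after a time of finite mean. It is then regenerative and converges to a stationary version, to which all quantities refer.

Let $Q_i(t)$ be the number of cars parked at block $i$. We use the following notation:

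- $u_i=\mathbb EQ_i/k_i$ is the *occupancy*, and $p_i=\mathbb P(Q_i<k_i)$ is the *availability*.
- $y_i$ is the rate of visits, $\theta_i=k_i\mu_iu_i$ is the rate of parking, and $r_i=y_i-\theta_i$ is the rate of rejections.
- $R=\sum_i r_i/\Lambda$ is the mean number of rejections per driver.
- $\bar u=\Lambda/\sum_i k_i\mu_i$ is the *load*.

Since $\sum_i\theta_i=\Lambda$, the load is the average occupancy with weights $k_i\mu_i$. Markov's inequality gives $p_i\le k_i(1-u_i)$, with equality when $k_i=1$.

### 3.2 The Single Node Estimate

Let $f_i(u)$ be the Poisson arrival rate that gives an Erlang loss queue with parameters $k_i,\mu_i$ occupancy $u$. The estimate of $r_i$ in [1] is
$$g_i(u_i)=f_i(u_i)-\theta_i .$$
For fixed $k_i$, we have $g_i(u)\sim\mu_i/(1-u)$ as $u\to1$. This amounts to $1/(k_i(1-u))$ rejections per parked driver. For a single space, $g_i=\theta_i(1-p_i)/p_i$, so the estimate says that $p_ir_i\approx\theta_i$ at a nearly full block.

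### 3.3 A Test Driver

Fix a route. In the stationary network, let $H_l$ be the event that block $i_h$ is full at time $t_h$ for every $h<l$. Put $q_l=\mathbb P(H_l\setminus H_{l+1})$, so that $q_l\le p_{i_l}$. Write $\mathbb E_{\rm r}$ for the average over routes.

**Lemma 1.** *The rate of $l$-th visits that are made to block $i$ and find a number of cars in a set $B$ is*
$$\Lambda\,\mathbb E_{\rm r}\big[\mathbf 1\{i_l=i\}\,\mathbb P(H_l,\ Q_i(t_l)\in B)\big].$$

*Proof.* Condition on the history up to time $0$, and apply the Mecke formula [12, Theorem 4.1] to the drivers entering in $(0,1]$. It expresses their expected number of such visits as $\Lambda$ times the probability of such a visit for one added driver. The added driver affects nobody before parking, so the outcomes of its visits can be read from the network without it. Stationarity gives the formula. ∎

## 4. Network of Queues

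### 4.1 A Bound for Every Set of Blocks

**Theorem 1.** *In every stable network, every set $A$ of blocks satisfies*
$$\sum_{i\in A}p_i\Big(r_i+\frac{\theta_i}{2}\Big)\ \ge\ \frac1{2\Lambda}\Big(\sum_{i\in A}\theta_i\Big)^2. \tag{1}$$

*Proof.* For a given route, let $\mathcal L=\{l:i_l\in A\}$. By Lemma 1, the left side equals
$$\Lambda\,\mathbb E_{\rm r}\sum_{l\in\mathcal L}p_{i_l}\Big(\mathbb P(H_{l+1})+\frac{q_l}{2}\Big).$$
We have $p_{i_l}\ge q_l$ and $\mathbb P(H_{l+1})\ge\sum_{h\in\mathcal L,\,h>l}q_h$. The sum is therefore at least $\frac12(\sum_{l\in\mathcal L}q_l)^2$. Apply Jensen's inequality, using $\Lambda\,\mathbb E_{\rm r}\sum_{l\in\mathcal L}q_l=\sum_{i\in A}\theta_i$. ∎

Equality nearly holds if a driver who ignored free spaces would rarely pass more than one. Vacancies would then have to be almost mutually exclusive along each route. Exponential parking times have the opposite effect.

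**Theorem 2.** *Suppose that the network is stable and that all parking times have nonincreasing hazard rates. Then $y_ip_i\ge\theta_i$ at every block. At every block whose parking times are exponential, $r_i\ge g_i(u_i)$.*

The proof is in Appendix A.

### 4.2 Uniform Occupancy

If all availabilities equal $p$, then (1) gives $R\ge(1-p)/(2p)$. For single-space blocks this is exactly half the single node estimate. The factor cannot be improved.

**Theorem 3.** *For every $\eta>0$ there is a stable network of two single-space blocks, with memoryless routing and a common occupancy $u>1-\eta$, in which $(1-u)R\le\frac12+\eta$.*

The proof is in Appendix C.

### 4.3 Non-uniform Occupancy

Consider $N$ nearly full single-space blocks with $\theta_i\to1$. In the limit, (1) reads
$$\sum_{i\in A}p_ir_i\ge\frac{|A|^2}{2N}.$$
The right side is supermodular in $A$. The vertices of this region are therefore the permutations of $\frac1N(\frac12,\frac32,\dots,N-\frac12)$. The single node estimate corresponds to the point $(1,\dots,1)$.

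**Theorem 4.** *Fix $N\ge2$ and $a_1,\dots,a_N>0$. Put*
$$z_j=\frac{N-j+\frac12}{N}\quad(j<N),\qquad z_N=1 .$$
*There is a sequence of stable networks of $N$ single-space blocks, with a parameter $\varepsilon\to0$, along which*
$$\Lambda\to N,\qquad \mu_j\to1,\qquad p_j/\varepsilon\to a_j,\qquad \limsup p_jr_j\le z_j\quad\text{for all }j .$$

After sorting, each $z_j$ exceeds the corresponding vertex coordinate by at most $1/N$. The blocks may be ordered arbitrarily. Thus every vertex is reached to within $1/N$ in each coordinate, for every profile of vacancies.

The networks are one-way streets. At block $j<N$, both the parking time and the time to circle the block equal $1-a_j\varepsilon$. Drivers make about $1/(Na_j\varepsilon)$ laps there and then move on. The last block takes whoever remains.

To see the mechanism, call the arrival time modulo $1$ a driver's *phase*. Block 1 captures the drivers in one arc of phases, of length about $1/N$. Block 2 captures another arc, which drifts while it is disjoint from the first. Once the arcs overlap, block 2 receives fewer drivers and waits longer between cars, and this stops the drift. Each later block locks onto the edge of the captured phases in the same way, so the arcs tile the circle. Appendix D proves this.

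## 5. Optimizing Parking Availability

### 5.1 Total Congestion

**Theorem 5.** *Every stable network with at most $k$ spaces per block satisfies*
$$R\ \ge\ \frac{4}{9k(1-\bar u)}-\frac12. \tag{2}$$
*If all occupancies are equal, (2) holds with $4/9$ replaced by $1/2$. If all hazard rates are nonincreasing, then $R\ge\frac1{k(1-\bar u)}-1$.*

*Over stable networks of single-space blocks, the infimum of $(1-\bar u)(R+\frac12)$ is exactly $4/9$. Over those with equal occupancies it is exactly $1/2$. Both infima are approached with $\bar u\to1$.*

*Proof.* Let $I,J$ be independent blocks with law $\mathbb P(I=i)=\theta_i/\Lambda$. Apply (1) to $A=\{i:1/p_i>x\}$ and integrate over $x>0$. This gives
$$R+\frac12\ \ge\ \frac12\,\mathbb E\min\Big(\frac1{p_I},\frac1{p_J}\Big). \tag{3}$$
Let $G$ be the nondecreasing quantile function of $p_I$. By Cauchy–Schwarz, the right side of (3) is
$$\int_0^1\frac{x}{G(x)}\,dx\ \ge\ \frac{\big(\int_0^1\sqrt x\,dx\big)^2}{\int_0^1G(x)\,dx}=\frac4{9\,\mathbb Ep_I}.$$
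With weights $w_i=k_i\mu_i/\sum_jk_j\mu_j$, concavity gives
$$\mathbb Ep_I\le\frac k{\bar u}\sum_iw_iu_i(1-u_i)\le k(1-\bar u).$$
This proves (2). For equal occupancies, use $p_i\le k(1-\bar u)$ directly in (3). For nonincreasing hazard rates, Theorem 2 gives $R+1\ge\mathbb E[1/p_I]\ge1/\mathbb Ep_I$.

Theorem 3 shows that $1/2$ is optimal. For $4/9$, take $a_j=\sqrt{z_j}$ in Theorem 4. Then
$$\limsup\,(1-\bar u)R\le\Big(\frac1N\sum_ja_j\Big)\Big(\frac1N\sum_j\frac{z_j}{a_j}\Big)=\Big(\frac1N\sum_j\sqrt{z_j}\Big)^2,$$
which tends to $4/9$ as $N\to\infty$. ∎

For example, take single-space blocks at load $0.95$. With equal occupancies, the single node estimate is $19$ rejections per driver. No network with exponential parking times has fewer. No network with equal occupancies has fewer than $9.5$, and no network at all has fewer than $8.38$.

Dowling et al. recommend spreading occupancy evenly, and this is optimal for their estimate on identical blocks. Theorem 5 shows that, over all networks of nearly full single-space blocks, uneven occupancy does better by the factor $8/9$.

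### 5.2 Congestion Constraints at Each Block

Problem (P-1) of [1] maximizes occupancy subject to a cap at each block. Take single-space blocks with $\mu_i\to1$ and a common cap $r_i\le\bar x$, where $\bar x\to\infty$. The single node constraints require total vacancy $\sum_i(1-u_i)\ge(1-o(1))N/\bar x$.

For the true constraints, (1) with $A$ the whole network gives
$$\sum_i(1-u_i)\ \ge\ (1-o(1))\frac{N}{2\bar x}.$$
Theorem 4 with $a_j=z_j$ achieves $(N/2+1+o(1))/\bar x$ or less, along a sequence of caps. In large networks, the vacancy required by (P-1) can thus be halved, and no more.

For unrestricted occupancy profiles there is no constant-factor guarantee. In Theorem 4, take $a_{N-1}$ much smaller than the other $a_j$. Then $\sum_jr_j/\sum_jg_j(u_j)$ is eventually at most $3/(2N)$ plus an arbitrarily small error. This agrees with (3), where the minimum of two samples discounts a few unusually full blocks.

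## 6. CONCLUSIONS AND FUTURE WORKS

### 6.1 Conclusions

For exponential parking times, the single node estimate is a lower bound at every block of a stable network. For general parking times, its optimal trade-off between load and cruising can be improved by a factor approaching $9/4$ at high load, and no further.

### 6.2 Future Works

The lower bounds hold for all block sizes, but the matching examples use single spaces. We have not determined the best constant for a fixed $k\ge2$. The example for $4/9$ also uses lap counting and slightly different mean parking times at different blocks. We do not know whether either feature is necessary.

## APPENDIX

### A. Proof of Theorem 2

Number the spaces, and let each driver take the lowest free one in the block. Give each space a unit-rate Poisson process on $\mathbb R\times\mathbb R_+$. Its occupant leaves at the first point $(t,x)$ with $x$ below the hazard rate at the occupant's current parking age. Start the network empty at time $-T$.

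Compare this system with a second one that has more drivers and fewer departure points. Two properties hold at all times:

- Every driver cruising in the first system is cruising in the second.
- Every space occupied in the first is occupied in the second, by a car parked at least as long.

Both are preserved at each event. A block that is full in the first system is full in the second. If a driver parks in the first, that space is either already occupied in the second or is the lowest free one there. A departure point that removes the older car also removes the younger, because the hazard rate is nonincreasing.

Hence each $Q_i(t)$ is increasing in the arrivals and decreasing in the departure points. The Harris–FKG inequality [12, Theorem 20.4] states that two bounded functions of a Poisson process, both increasing on one region and decreasing on its complement, have nonnegative covariance. Letting $T\to\infty$, we get
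$$\mathbb P(H_l,\ Q_i(t_l)<h)\le\mathbb P(H_l)\,\mathbb P(Q_i<h).$$
By Lemma 1, visits finding fewer than $h$ cars at block $i$ occur at rate at most $y_i\mathbb P(Q_i<h)$. Taking $h=k_i$ gives $\theta_i\le y_ip_i$.

Now let block $i$ have exponential parking times, and drop the index $i$. We may assume $\rho=y/\mu<\infty$. For $h\le k$, visits finding $h-1$ cars occur at the rate $\mu h\,\mathbb P(Q=h)$ of transitions from $h$ to $h-1$. Therefore
$$\mathbb E[Q;\,Q\le h]\le\rho\,\mathbb P(Q<h),\qquad 1\le h\le k .$$
Put $e_h=\mathbb E[Q\mid Q\le h]$. Since $\mathbb P(Q<h\mid Q\le h)=(h-e_h)/(h-e_{h-1})$, the inequality becomes
$$e_h\le\frac{\rho h}{\rho+h-e_{h-1}},\qquad e_0=0 .$$
The right side increases in $e_{h-1}$, and the Erlang distribution satisfies this recursion with equality. So $u=e_k/k$ is at most the Erlang occupancy at arrival rate $y$. That occupancy increases with $y$, so $y\ge f(u)$ and $r\ge g(u)$. ∎

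### B. The Last Block

Both constructions end with a single-space block whose parking times are exponential with rate $\mu$. Rejected drivers return to it after independent exponential times with rate $\gamma$.

The *upstream system* consists of the other blocks and the road to this one. Its cycles begin when an entering driver finds it empty.

**Lemma 2.** *Suppose that the length of an upstream cycle and the number of drivers entering during it have finite second moments. Suppose that drivers reach the last block at rate $\alpha>0$. Fix $p\in(0,1)$ and $\beta>\alpha/p$, and put $\mu=\alpha/(1-p)$. Then, for all small $\gamma$, the network is stable and the last block has availability $p$. Its rejection rate satisfies $\limsup_{\gamma\to0}r\le\beta$.*

*Proof.* The assumption on $\beta$ gives $\mu\beta/(\mu+\beta)>\alpha$. Group a fixed number of cycles together, so that the length $T$ of a group satisfies
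$$\Big(\frac{\mu\beta}{\mu+\beta}-\alpha\Big)\mathbb ET\ge3 .$$
Let $A$ be the number of drivers sent to the last block in a group, so $\mathbb EA=\alpha\,\mathbb ET$. Let $Z$ count the drivers circling or parked there. At the starts of groups, $Z$ and the state of the space form a Markov chain.

Generate departures by a rate-$\mu$ Poisson clock, which rings $\bar D$ times in the group. Choose $H$ with $\beta\,\mathbb E[T;\bar D\ge H]\le1$. Neither the grouping nor $H$ depends on $\gamma$.

Suppose that a group starts with $Z\ge z_0:=\beta/\gamma+H$. Let $D$ be its number of departures and $I$ its idle time. On $\{\bar D<H\}$, the return rate $\gamma Z$ exceeds $\beta$ whenever the space is free. At most $D+1$ drivers park, so
$$\beta\,\mathbb EI-1\le\mathbb ED+1,\qquad \mathbb ED=\mu(\mathbb ET-\mathbb EI).$$
It follows that $\mathbb ED\ge\frac{\mu\beta}{\mu+\beta}\mathbb ET-2\ge\mathbb EA+1$.

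Thus $Z$ has drift at most $-1$ above $z_0$. From any state, its increment has second moment at most $C=\mathbb E(A+\bar D)^2$. The function $((Z-z_0)^+)^2$ therefore has drift at most $C-2(Z-z_0)^+$. The state $Z=0$ is reachable from every state. Foster's criterion gives positive recurrence and the stationary bound $\mathbb E(Z-z_0)^+\le C/2$. Wald's identity gives stability of the network.

The time average of $Z$ is at most $z_0+C/2+\mathbb E[AT]/\mathbb ET$. First visits and parkings both occur at rate $\alpha$, so $r$ equals the rate of returns. Hence $r\le\beta+O(\gamma)$. Finally, the occupancy is $\alpha/\mu=1-p$. ∎

### C. Proof of Theorem 3

All drivers enter at block 1, at rate $\Lambda=1+\delta$. Parking there lasts exactly $1$. A rejected driver returns to block 1 with probability $q=1-\kappa$ and otherwise goes to block 2. Both trips take time $1$. Block 2 is a last block as in Appendix B, with the same availability $p$ as block 1.

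The upstream system is dominated by an infinite-server queue whose service times have geometric tails. So Lemma 2 applies.

Let $Z$ count the parkings at block 1 during its most recent unit of *idle* time. Suppose that the space is free at time $t$. Since stays last exactly $1$, the latest of the times $t-1,t-2,\dots$ at which it was free is $t-1-Z$. A driver can therefore park at time $t$ only by entering at a time $t-h$, with $0\le h\le Z$, and choosing to circle $h$ times.

By the Mecke formula, as in Lemma 1, the intensity of parking given the past occupancy is
$$\varphi(Z)=\Lambda(1+q+\dots+q^Z).$$
Measured in idle time, $Z$ is thus an infinite-server queue with unit service times and bounded state-dependent arrival rate $\varphi$. The stationary law $\pi$ of such a queue depends only on the mean service time [13], so
$$\frac{\pi(h+1)}{\pi(h)}=\frac{\varphi(h)}{h+1}\ge\Lambda\Big(1-\frac{\kappa h}2\Big).$$
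For any $c<2\delta/\Lambda$, these ratios are bounded below by a constant greater than $1$ throughout $h\le c/\kappa$. Hence $\liminf_{\kappa\to0}\kappa\,\mathbb EZ\ge2\delta/\Lambda$.

The mean $\mathbb EZ$ is the number of parkings per unit idle time, which is $(1-p)/p$. Thus $\limsup p/\kappa\le\Lambda/(2\delta)$, and in particular $p\to0$. The flow to block 2 is
$$\alpha=\kappa r_1=\Lambda-(1-p)\to\delta .$$
It follows that $\limsup pr_1\le\Lambda/2$. By Lemma 2, we can choose $\gamma$ so that $pr_2\le\delta+o(1)$. Therefore $\limsup pR\le\frac12+\delta$. Take $\delta$ small and then $\kappa$ small. ∎

### D. Proof of Theorem 4

#### D.1 The Network

Fix $\delta\in(0,\frac14)$. Put $\Lambda=N+2\delta$ and $\varepsilon=1/n$, where $n$ is a large integer. For $j<N$, define
$$M_1=\frac1{\Lambda a_1},\qquad M_j=\frac{1+\delta}{\Lambda a_j}\ \ (j\ge2),\qquad S_j=1-\frac{a_j}n,\qquad m_j=\lceil M_jn\rceil .$$
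Also put $K_j=\Lambda-j+1$, so that $K_j\ge2+2\delta$.

Every driver starts at block 1. At block $j<N$, parking lasts exactly $S_j$, and a driver makes up to $m_j$ visits at intervals of $S_j$. After the last rejection, the driver travels to block $j+1$. This trip takes an independent time, uniform on the integers $\{1,\dots,L_jn\}$. Block $N$ is a last block as in Appendix B, with availability $a_N/n$.

For fixed $n$, a long enough gap in the arrivals empties the upstream system. Its cycles therefore have exponential tails. We work with its stationary version on the whole time axis.

**Lemma 3.** *There are integers $L_j$ and a constant $c>0$, independent of $n$, with the following property for large $n$. For every $j<N$ and every fixed interval of length $M_jn/2$, more than $m_j$ drivers first reach block $j$ in that interval, with probability at least $1-e^{-cn}$.*

*Proof.* For $j=1$ this is a Poisson tail bound, since $\Lambda\ge2+2\delta$.

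Suppose that $L_1,\dots,L_{j-1}$ are chosen and $j+1<N$. Let $Cn$ bound the time from entry to the last visit at block $j$. Write $L=L_j$ and $\ell=M_{j+1}/2$, and consider the interval $[t,t+\ell n]$.

If $L$ is large enough, at least $(\Lambda-\delta/4)Ln$ drivers enter during $[t+\ell n-Ln,\ t-Cn-1]$, except with exponentially small probability. At most $jLn+O(1)$ of them park at the first $j$ blocks. So at least $(2+3\delta/2)Ln$ of them leave block $j$ unserved.

Given the history of the first $j$ blocks, each of these drivers independently reaches block $j+1$ during $[t,t+\ell n]$ with probability at least $(\ell n-1)/(Ln)$. The expected number is at least $(1+3\delta/4)M_{j+1}n-O(1)$. Chernoff's bound finishes the proof. ∎

#### D.2 Synchronization

Let $\mathbb T=\mathbb R/\mathbb Z$. For block $j<N$, define a measure on $\mathbb R\times\mathbb T$ by
$$\nu_n=\frac1n\sum_t\delta_{(t/n,\ t\bmod1)},$$
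where $t$ runs over the times at which drivers first reach that block. Convergence of measures is in the vague topology.

**Proposition 1.** *For each $j<N$, we have $np_j\to a_j$. Moreover, every subsequence has a further subsequence along which $\nu_n$ converges in distribution to $\Lambda\,ds\otimes\mathbf 1_F(z)\,dz$, where $F$ is a random arc with $\Lambda|F|=K_j$.*

*Proof.* For $j=1$, the second claim holds with $F=\mathbb T$ by the law of large numbers. Assume the second claim for $j$. We prove the first claim for $j$, and the second for $j+1$ when $j+1<N$. We drop the index $j$.

*Step 1: the idle clock.* Define $Y_n$ so that $Y_n(s')-Y_n(s)$ is $1/S$ times the idle time of the space during $[ns,ns']$. Every stay lasts exactly $S$, so we can choose $Y_n(0)\in[0,1)$ such that
$$Y_n(t/n)\equiv t/S\pmod1\quad\text{whenever the space is free at time }t .$$
A driver represented by the point $(s_0,z)$ of $\nu_n$ makes all its visits at times $t$ with
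$$t/S\equiv z+as_0/S\pmod1 .$$
Call this residue the driver's *label*. Labels are almost surely distinct. Put $M_n=(m-1)S/n$, which tends to $M$.

The driver parks when the clock first reaches its label. Precisely, for $s\ge s_0$, consider the interval from $Y_n(s_0)$ to $Y_n(\min\{s,s_0+M_n\})$. The driver has parked by time $ns$ if its label lies in the open interval modulo $1$, and only if it lies in the closed interval.

Suppose that $Y_n(s+M/3)-Y_n(s)>1$. Then every driver with $s_0\in[s-M/2,s]$ parks by time $n(s+M/3)$. At most $5Mn/(6S)+1\le m$ drivers can do so. By Lemma 3, this event has probability at most $e^{-cn}$. The increment is always $O(n)$, so the increments of $Y_n$ over any fixed interval are bounded in $L^2$. Also,
$$\mathbb E[Y_n(1)-Y_n(0)]=np/S. \tag{4}$$

*Step 2: the limit equation.* By tightness and Skorokhod's representation, we may pass to a subsequence and assume that almost surely $\nu_n\to\Lambda\,ds\otimes\mathbf 1_F\,dz$ and $Y_n\to Y$ at the continuity points of $Y$. The limit $Y$ is nondecreasing and has stationary increments.

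Let $s<s'$ be continuity points. The idle time between $ns$ and $ns'$ is $O(1)$, so the number of parkings in that period, divided by $n$, tends to $s'-s$.

We can also count these parkings by the rule in Step 1. Their indicator converges on a neighborhood of every $(s_0,z)$ outside a Lebesgue-null set. The exceptions are points where $s_0$ or $s_0+M$ is a jump of $Y$, or where $z+as_0$ is congruent to one of $Y(s_0)$, $Y(s_0+M)$, $Y(s)$, $Y(s')$.

Let $y$ denote the first real number above $Y(s_0)$ congruent to $z+as_0$. The limit of $\nu_n$ is absolutely continuous, so the two counts give
$$s'-s=\Lambda\,\operatorname{Leb}\left\{(s_0,y):\ \begin{array}{l}y-1<Y(s_0)<y<Y(s_0+M),\\ Y(s)<y<Y(s'),\quad y-as_0\in F\end{array}\right\}. \tag{5}$$

For each $y$, the possible values of $s_0$ lie in an interval of length $M$. Hence $s'-s\le\Lambda M(Y(s')-Y(s))$. So $Y$ has a Lipschitz inverse $\tau:\mathbb R\to\mathbb R$, constant across each jump of $Y$. Define
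$$T(y)=\tau(y)-\tau(y-1),\qquad c(y)=\min\{M,T(y)\},\qquad x(y)=y-a\tau(y).$$
Substituting $\sigma=\tau(y)-s_0$ in (5) gives, for almost every $y$,
$$\tau'(y)=\Lambda\int_0^{c(y)}\mathbf 1_F\big(x(y)+a\sigma\big)\,d\sigma. \tag{6}$$
This also holds inside jumps of $Y$. Indeed, shrinking $[s,s']$ to a jump in (5) shows that the right side of (6) integrates to zero there.

*Step 3: $c(y)=M$ for every $y$.* Suppose that $T(y)<M$. In the limit, every driver arriving between $\tau(y)-M$ and $\tau(y-1)$ sees the clock make a full turn, and so parks by time $\tau(y)$. Drivers arrive at rate $K$, so (5) gives $K(M-T(y))\le M$. Therefore $c_*:=\inf_y c(y)\ge M/2$.

Still assuming $T(y)<M$, note that $x'\le1$ and $x(y)-x(y-1)=1-aT(y)\in(0,1]$. Integrating (6) yields
$$\begin{aligned}T(y)&\ge\Lambda\int_0^{c_*}\!\int_{y-1}^{y}\mathbf 1_F\big(x(v)+a\sigma\big)\,x'(v)\,dv\,d\sigma\\&\ge\Lambda c_*\big(|F|-aT(y)\big)\ \ge\ c_*(K-\Lambda aM)\ \ge\ (1+\delta)c_* .\end{aligned}$$
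Thus $c_*\ge\min\{M,(1+\delta)c_*\}$. Since $c_*>0$, this forces $c_*=M$.

*Step 4: the phase locks.* Put $w=aM$. By Step 3, equation (6) becomes
$$x'=b(x):=1-\Lambda\,\big|F\cap[x,x+w]\big| .$$
For $j=1$ we have $b\equiv0$. For $j\ge2$ we have
$$\Lambda w=1+\delta,\qquad \Lambda|F|\ge2+2\delta,\qquad \Lambda|\mathbb T\setminus F|\ge1 .$$
The periodic Lipschitz function $b$ then takes both signs, so it has zeros. In either case, every solution $x$ is monotone and bounded.

It follows that $Y(s)-as=x(Y(s))$ is monotone and bounded. Its increments over intervals of a fixed length tend to zero as $s\to\infty$. They are also stationary, so they vanish almost surely. Hence
$$Y(s)=x_0+as,\qquad b(x_0)=0,$$
for a random $x_0$. Equation (4) and the $L^2$ bound give $np\to a$ along the subsequence. The original subsequence was arbitrary, so $np\to a$.

*Step 5: the remaining drivers.* By Steps 1 and 4, in the limit a driver parks exactly when its phase lies in $[x_0,x_0+w]$. The remaining drivers therefore have limiting measure $\Lambda\,ds\otimes\mathbf 1_{F'}\,dz$, where $F'=F\setminus[x_0,x_0+w]$. Since $b(x_0)=0$, we have $\Lambda|F'|=K-1$.

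For $j=1$, the set $F'$ is an arc. For $j\ge2$, the arc $[x_0,x_0+w]$ meets $F$ in length $1/\Lambda$ and its complement in length $\delta/\Lambda$. It meets both and contains neither, so $F'$ is again an arc.

The time $(m-1)S$ spent circling translates the scaled times and rotates all phases by a common angle. That angle converges along a further subsequence.

The subsequent integer travel times do not change phases. Given the measure before these trips, the integral of a continuous compactly supported function against the measure after them has variance tending to zero in probability. Its conditional mean is an average over bounded translations in $s$, which leave the limiting measure unchanged. This proves the second claim for block $j+1$. ∎

#### D.3 Counting Rejections

By Proposition 1, $\theta_j=(1-p_j)/S_j\to1$ for $j<N$. The rate $K_j^{(n)}$ at which drivers first reach block $j$ therefore tends to $K_j$. The flow to block $N$ tends to $1+2\delta$.

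By Lemma 2, we can choose $\gamma=\gamma_n$ so that the network is stable and $\limsup p_Nr_N\le1+2\delta$. Moreover, $\mu_N\to1+2\delta$.

For $j<N$, let $\phi_l$ be the rate at which drivers park on their $l$-th visit to block $j$. Lemma 1 gives $\phi_l\le\Lambda p_j$, and $\sum_l\phi_l=\theta_j$. Parking on visit $l$ avoids $m_j-l+1$ of the $m_j$ possible rejections. The total rate of avoided rejections is
$$\sum_l\phi_l(m_j-l+1)=\sum_{h\ge0}\ \sum_{l\le m_j-h}\phi_l\ \ge\ \sum_{h\ge0}(\theta_j-h\Lambda p_j)^+\ \ge\ \frac{\theta_j^2}{2\Lambda p_j}.$$
Hence $r_j\le K_j^{(n)}m_j-\theta_j^2/(2\Lambda p_j)$. Since $p_jm_j\to a_jM_j\le(1+\delta)/\Lambda$, we obtain
$$\limsup_{n\to\infty}p_jr_j\le\frac{(1+\delta)K_j-\frac12}{\Lambda}.$$
As $\delta\to0$, the right side tends to $z_j$, while $\Lambda\to N$ and $1+2\delta\to z_N$. Taking $\delta\to0$, with $n$ sufficiently large for each $\delta$, gives the required sequence of networks. ∎
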